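# Near-Optimal Collective Robustness of Bagging against Data Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A *data poisoning attack* changes $r$ of the $n$ training examples so that the learnt classifier errs on a testing dataset of $e$ examples. *Bagging* with subsamples of size $k$ certifies each prediction separately against about $n/k$ poisoned examples, and certifies nothing beyond that. We show that these certificates can be made to add up. If each base classifier minimizes the empirical error after a tenth of its labels are flipped, the certified accuracy survives a poisoning size that is larger by a factor of order $\min\{e,k\}$. With a matching lower bound, this determines the smallest testing error that any defense can guarantee. For every class of VC dimension $d\ge2$, realizable data, and $\eta=r/n$, it is

$$\min\Big\{1,\ d\eta,\ \frac dn+\eta+\sqrt{\frac{d\eta}{e}}\Big\}$$

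up to a logarithmic factor. The known rates $d\eta$ for one target and $\eta$ for untargeted poisoning are the two ends of this formula. We also show that the square root becomes a cube root for proper learning from noisy data, and that no black-box defense makes certificates add up for arbitrary base learning algorithms.

## 1 Introduction

An attacker who can modify, delete, or insert training examples can steer the predictions of the learnt classifier (Biggio et al., 2012; Shafahi et al., 2018). *Certified defenses* bound this damage against every attack of a given size. Jia, Cao, and Gong (2021) proved that bagging is such a defense for any base learning algorithm. They measure it by *certified accuracy*, a lower bound on the accuracy over a testing dataset that the attacker knows.

Existing guarantees leave two gaps. First, they allow the attacker to spend its whole budget again on each testing example. The certified accuracy of bagging is therefore zero once $r\ge(n/k)\ln2$, although a real attacker must use one poisoned dataset against all $e$ testing examples. The collective certificate of Chen et al. (2022) also vanishes once most subsamples can be touched.

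Second, the best possible guarantee is known only at the extremes. The optimal error is $\Theta(d\eta)$ for one testing example (Hanneke et al., 2022) and $\Theta(\eta)$ for the whole population (Bshouty et al., 2002). Combining the two with uniform convergence gives roughly $\min\{d\eta,\ \eta+d/e\}$. This is vacuous whenever $\eta\ge1/d$ and $e\le d$.

We close both gaps with one change to bagging: flip the labels of a tenth of each subsample, then minimize the empirical error. Each base classifier now spends its spare capacity on errors at random examples, so little is left for errors at the attacker's targets. The analysis does not need any subsample to be clean.

Our first main result is a certificate for the whole testing dataset. When $e\le k/10$, each error beyond a computable baseline costs the attacker $n/(4k)$ poisoned examples. On realizable data the baseline error rate is $\tilde O(d/k)$, the usual rate for learning from $k$ clean examples.

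Our second main result is that bagging is optimal among all defenses for every size of the testing dataset, up to a logarithmic factor. For instance, when $e=d$ and $\eta=1/d$, the earlier bounds certify nothing, while the optimal error for large $n$ is $\tilde\Theta(d^{-1/2})$.

In summary:

- We derive a certificate in which the costs of individual errors add up. It takes one extra training run per subsample to compute.
- We determine the optimal collective error of VC classes on realizable data, and the optimal exponent for proper learning on noisy data.
- We prove that additivity is impossible for arbitrary black-box base learning algorithms.

The proofs are in the appendix.

## 2 Collective Certified Robustness of Bagging

Let $\mathcal D$ be a training dataset of $n\ge10$ examples and $\mathcal D_e$ a testing dataset of $e$ examples. Datasets are multisets, and the label set is finite. For a classifier $f$ and a list of examples $Z$, let $\ell_Z(f)$ be the number of examples in $Z$ that $f$ misclassifies, and let $\mathrm{err}_Z(f)=\ell_Z(f)/|Z|$. We write $\mathrm{err}_P(f)$ for the error under a distribution $P$. The letters $c,C$ denote positive absolute constants, and we make the usual measurability assumptions.

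**Data poisoning attacks:** We use the threat model of Jia et al. (2021). The attacker sees $\mathcal D$ and $\mathcal D_e$ and chooses one dataset from

$$B(\mathcal D,r)=\{\mathcal D':\max\{|\mathcal D|,|\mathcal D'|\}-|\mathcal D\cap\mathcal D'|\le r\}.$$

We put $\eta=r/n$. A *defense* maps a training dataset to a classifier, possibly at random. It does not see $\mathcal D_e$.

**Bagging with flipped labels:** Fix a class $\mathcal F$ of classifiers and a subsample size $k=10u\le n$, where $u$ is a positive integer. A *subsample* $S=(R,K)$ is a uniformly random list of $k$ training examples drawn without replacement. Here $R$ holds the first $u$ examples and $K$ the other $9u$. A dataset with fewer than $k$ examples is first padded to size $k$ with copies of a fixed example, which keeps it in $B(\mathcal D,r)$.

The base classifier $f_S$ is any minimizer over $\mathcal F$ of

$$J_S(f)=\ell_K(f)-\ell_R(f).$$

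With two labels, this is empirical risk minimization (ERM) after flipping the labels in $R$. The ensemble classifier $h_{\mathcal D}$ predicts the most probable value of $f_S(x)$.

**Certified robustness:** For a list $T$ of testing examples, define

$$\Delta(S,T)=\min_{f\in\mathcal F}J_S(f)-\min_{f\in\mathcal F}\big[J_S(f)-\ell_T(f)\big]\in[0,|T|].$$

This is the drop in the optimal training objective when $T$ joins the flipped examples. It has three useful properties:

1. It bounds the number of errors that any minimizer of $J_S$ makes on $T$.
2. Changing one example of $S$ changes it by at most $2$, however much the minimizer changes.
3. It is small on random data, because $T$ is exchangeable with $R$.

Let $b=\min\{e,u\}$ and define the *baseline*

$$\Gamma=\mathbb E\,\Delta(S,T)/b,$$

where $S$ is a subsample of $\mathcal D$ and $T$ is an independent, uniformly random $b$-subset of $\mathcal D_e$. The first two properties give our certificate.

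**Theorem 1 (Collective Certificate).** *For all $\mathcal F$, $\mathcal D$, $\mathcal D_e$, $r$, and $\mathcal D'\in B(\mathcal D,r)$, a random subsample $S'$ of $\mathcal D'$ satisfies*

$$\mathbb E\,\mathrm{err}_{\mathcal D_e}(f_{S'})\le\Gamma+\frac{2kr}{bn},$$

*and the ensemble classifier satisfies*

$$\mathrm{err}_{\mathcal D_e}(h_{\mathcal D'})\le2\Gamma+\frac{4kr}{bn}.$$

**Corollary 1.** *Suppose $e\le k/10$. An attack that causes $2e\Gamma+t$ testing errors must poison at least $tn/(4k)$ training examples.*

The third property bounds the baseline. Let $\Pi(j)$ be the largest number of distinct error patterns that $\mathcal F$ produces on $j$ examples, and let $\Lambda=\ln\Pi(11u)$. Always $\Lambda\le\ln|\mathcal F|$. For a binary class of VC dimension $d\le 11u$, Sauer's lemma gives $\Lambda\le d\ln(33u/d)$ (Sauer, 1972). We call $P$ *realizable* if $\mathrm{err}_P(f)=0$ for some $f\in\mathcal F$.

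**Theorem 2 (Size of the Baseline).** *Let $\mathcal D\sim P^n$ and $\mathcal D_e\sim P^e$ be independent, with $P$ realizable. Then $\mathbb E\,\Gamma\le40\Lambda/k$. Moreover, with probability at least $1-\delta$, simultaneously for all $r$ and all $\mathcal D'\in B(\mathcal D,r)$,*

$$\mathrm{err}_{\mathcal D_e}(h_{\mathcal D'})\le\frac{80\Lambda}{k}+\frac4b\Big(\frac{kr}{n}+\ln\frac1\delta\Big).$$

**Tightness:** From here on, labels are binary and $1\le r\le n$. The *collective risk* of a defense $\mathcal M$ is

$$\mathrm{Risk}(\mathcal M,P)=\mathbb E_{\mathcal D\sim P^n,\,\mathcal D_e\sim P^e}\ \sup_{\mathcal D'\in B(\mathcal D,r)}\ \mathbb E_{\mathcal M}\,\mathrm{err}_{\mathcal D_e}(\mathcal M(\mathcal D')).$$

Let $\varepsilon^*=\inf_{\mathcal M}\sup_P\mathrm{Risk}(\mathcal M,P)$, where $P$ ranges over the realizable distributions and $\mathcal M$ over all defenses.

**Theorem 3 (Optimal Collective Error).** *Let $\mathcal F$ have VC dimension $d\ge2$. Put*

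$$\rho=\min\Big\{1,\ d\eta,\ \frac dn+\eta+\sqrt{\frac{d\eta}{e}}\Big\},\qquad\lambda=\ln\frac3\rho.$$

*Then*

$$c\rho\ \le\ \varepsilon^*\ \le\ C\min\Big\{1,\ d\eta,\ \frac{\lambda d}{n}+\eta+\sqrt{\frac{\lambda d\eta}{e}}\Big\}.$$

*The upper bound is attained by bagging, and for finite $\mathcal F$ it also holds with $\lambda d$ replaced by $\ln|\mathcal F|$. The lower bound uses deletions only.*

The upper bound $d\eta$ is that of Hanneke et al. (2022) and needs no flipped labels. The new range is $1/(d\eta)\le e\le d/\eta$.

For the class of all labelings of $d$ points, Theorem 3 gives $\varepsilon^*=\Theta(\rho)$. For other classes, a logarithmic loss can be necessary.

**Proposition 1.** *Let $\eta$ be sufficiently small and $j=\ln(1/\eta)/\ln\ln(1/\eta)$. For $d\ge20\sqrt j$, $e=\lceil d/\eta\rceil$, and $n\ge d/\eta$, some class of VC dimension $d$ has $\varepsilon^*\ge c\sqrt j\,\rho$.*

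We next allow noisy data. Let $\nu(P)=\inf_{f\in\mathcal F}\mathrm{err}_P(f)$. A defense is *proper* if it always outputs a member of $\mathcal F$.

**Theorem 4 (Noisy Data).** *Let $\beta=(d\eta/e)^{1/3}$.*

*(i) If $\mathcal F$ has VC dimension $d\ge1$, then for a suitable $k$ the proper defense that outputs one random base classifier satisfies, for every $P$,*

$$\mathrm{Risk}(\mathcal M,P)\le\nu(P)+C\big(\sqrt{d/n}+\eta+\beta\big).$$

*(ii) If $\eta\le\beta\le\min\{1,d\eta/2\}$, there is a class of halfspaces of VC dimension at most $d+1$ for which every proper defense has $\mathrm{Risk}(\mathcal M,P)\ge\nu(P)+c\beta$ for some $P$.*

The certificate of Jia et al. (2021) holds for every base learning algorithm, whereas ours uses ERM. Some restriction of this kind is unavoidable.

Write $\mathcal A(S,x)$ for the label that an algorithm $\mathcal A$ trained on $S$ gives to $x$. A *black-box defense* receives $\mathcal D'$ and one input, queries $\mathcal A$ adaptively on arbitrary datasets and inputs, and outputs a label. Its *cost* is the largest number of distinct inputs that occur in these queries, training queries included.

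**Theorem 5 (No Additivity for Arbitrary Base Learning Algorithms).** *Let $m\ge2$ and $e,n,q$ be positive integers, let $\gamma>0$, and let $r=\lceil2n/m\rceil$. On a sufficiently large finite input domain, every black-box defense $\mathcal M$ of cost $q$ admits $\mathcal A$ and $P$ with the following properties. For every $k$, the expected error of $\mathcal A$ trained on $k$ clean examples is at most $\exp(-k/(2m))$. Yet*

$$\mathrm{Risk}(\mathcal M,P)\ge\frac12-\gamma-\exp\Big(-\frac{n}{3m+3}\Big).$$

Thus an algorithm can have error $\epsilon$ at sample size $k$, while $O((n/k)\ln(1/\epsilon))$ poisoned examples reduce the defense to guessing, however large $e$ is.

**Remark 1:** For a fixed $k$, the ensemble depends on neither $r$ nor $e$. Theorem 1 holds even if the attacker chooses among tied minimizers. Its second bound also holds in expectation for a vote among any finite number of subsamples drawn after the attack.

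**Remark 2:** Theorem 1 assumes nothing about $\mathcal D_e$. If the testing labels are unknown, one can use the labels predicted by $h_{\mathcal D}$. The theorem then bounds the fraction of predictions that an attack can change.

**Remark 3:** The certificate requires exact minimization, which is computationally hard for many classes. It is vacuous if $\mathcal F$ can fit every labeling of a subsample together with $T$.

## 3 Computing the Certified Accuracy

The baseline averages over exponentially many subsamples. As in Jia et al. (2021), we use $N$ random subsamples and a confidence level $1-\alpha$. Only one number has to be estimated, so no correction over testing examples or poisoning sizes is needed.

**Algorithm 1: Certify**

*Input:* $\mathcal F,\mathcal D,k,N,\mathcal D_e,\alpha$.

1. For $o=1,\dots,N$, independently draw a subsample $S_o$ of $\mathcal D$ and a $b$-subset $T_o$ of $\mathcal D_e$.
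2. Compute each $\Delta(S_o,T_o)$ by two ERM calls. The first call also gives a base classifier.
3. Set $\overline\Gamma=\frac1{Nb}\sum_o\Delta(S_o,T_o)+\sqrt{\ln(1/\alpha)/(2N)}$.
4. Return the certified accuracies $CA_r=1-2\overline\Gamma-4kr/(bn)$ for all $r$.

**Theorem 6.** *With probability at least $1-\alpha$, the accuracy of $h_{\mathcal D'}$ on $\mathcal D_e$ is at least $CA_r$ for all $r$ and all $\mathcal D'\in B(\mathcal D,r)$.*

## 4 Comparing with Existing Guarantees

Our comparison is analytical; we report no experiments.

**Impact of $e$:** Certifying examples separately gives error $O(d\eta)$. Alternatively, ERM on the whole poisoned dataset has population error $\tilde O(\eta+d/n)$, and uniform convergence over $\mathcal D_e$ adds $\tilde O(d/e)$. The table compares the better of these with Theorem 3, for large $n$ and $\eta\le1/d$, omitting logarithms.

| Size of the testing dataset | Earlier bounds | Optimal error |
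|---|---|---|
| $e\le1/(d\eta)$ | $d\eta$ | $d\eta$ |
| $1/(d\eta)\le e\le d/\eta$ | $\min\{d\eta,\ d/e\}$ | $\sqrt{d\eta/e}$ |
| $e\ge d/\eta$ | $\eta$ | $\eta$ |

The improvement is a factor $\sqrt d$ at $e=1/\eta$. For a fixed small error and $e\le d$, the tolerable poisoning size grows from order $n/d$ to order $en/d$.

**Impact of flipping labels:** Ordinary bagging of ERM does not have this guarantee. Let the inputs be the points of $[0,1]$ together with a symbol $\langle A\rangle$ for each $A\subset[0,1]$ with $|A|\le d$. Let $f_A$ be the indicator of $A\cup\{\langle A\rangle\}$. These functions form a class of VC dimension $d$.

Take $P$ uniform on $[0,1]$ with label $0$, take $e\le d$, and let $A$ be the set of testing inputs. The attacker turns $\lceil n/k\rceil$ training examples into $(\langle A\rangle,1)$. More than half of the subsamples contain such an example, and almost surely their only empirical risk minimizer is $f_A$. All $e$ predictions are then wrong, for the price of one.

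## 5 Related Work

Certified defenses have been built from differential privacy (Ma et al., 2019), randomized smoothing (Rosenfeld et al., 2020), bagging (Breiman, 1996; Jia et al., 2021), and partitioning (Levine and Feizi, 2021). BagFlip (Zhang et al., 2022) already combines subsampling with random flips. It uses the noise to mask bounded perturbations and certifies one prediction at a time.

The closest work certifies several predictions jointly. Jia et al. (2022) do so for radius nearest neighbors, on groups of examples with different predicted labels. Chen et al. (2022) give an integer program for bagging that treats every touched base classifier as fully controlled by the attacker. They suggest exploiting properties of the base model, as we do here. Sosnin et al. (2026) certify a given training run by mixed-integer programming, and Steinhardt et al. (2017) approximately bound the loss of outlier-removal defenses. These works do not determine optimal rates.

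Gao et al. (2021) studied learnability with one target. Hanneke et al. (2022) found the realizable rate $\Theta(d\eta)$, and Chornomaz et al. (2025) the agnostic rate $\tilde\Theta(\sqrt{d\eta})$. Their upper bounds rely on subsamples that are usually free of poison, and our subsamples typically contain many poisoned examples. The lower bound in Theorem 3 uses the standard construction with light shattered points, with the budget divided among several of them. For population error under untargeted poisoning, see Kearns and Li (1993), Bshouty et al. (2002), and the recent sharp results of Blanc (2026) and Klivans et al. (2026).

Our base learning algorithm is a form of follow-the-perturbed-leader (Kalai and Vempala, 2005). Haghtalab et al. (2022) and Block et al. (2022) stabilize ERM in smoothed online learning by adding randomly labeled examples, and we borrow this idea. Garg et al. (2021) use randomly labeled data to certify generalization. Manoj and Blum (2021) identify excess capacity as a cause of backdoors. To our knowledge, the additive certificate and the dependence of the optimal error on $e$ are new.

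## 6 Conclusion

Flipping a tenth of the labels in each subsample makes an attacker of bagged ERM pay for each additional error. The resulting guarantee is optimal up to a logarithmic factor on realizable data, and it connects targeted and untargeted poisoning through the rate $\sqrt{d\eta/e}$. Three questions remain open: 1) the exact logarithmic factor, 2) the optimal rate of improper defenses on noisy data, and 3) additive certificates for efficient training procedures.

## A Proof of Theorem 1

We first couple the clean and poisoned subsamples.

**Lemma 1.** *Let $\mathcal D'\in B(\mathcal D,r)$, and suppose both datasets have at least $k$ examples. Uniformly random lists $S$ and $S'$ of $k$ examples, drawn from them without replacement, can be coupled so that they differ in at most $kr/n$ positions in expectation.*

*Proof.* Let $\bar n=\max\{|\mathcal D|,|\mathcal D'|\}\ge n$. Place the larger dataset in slots $1,\dots,\bar n$. Place the smaller one in a subset $I$ of these slots, so that at least $\bar n-r$ slots hold the same example in both.

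Draw a uniformly random list of $k$ distinct slots. This gives the subsample of the larger dataset. Then replace each drawn slot outside $I$, in turn, by a uniformly random slot of $I$ that is not in the list. The law of the new list is invariant under permutations of $I$, so it gives a uniform subsample of the smaller dataset.

The subsamples agree at every position whose original slot is one of the shared slots. Each position therefore differs with probability at most $r/\bar n$. ∎

Couple $S$ and $S'$ by Lemma 1, and draw $T$ independently of them and of $f_{S'}$. Substituting $f_{S'}$ into both minima in the definition of $\Delta$ gives

$$\Delta(S',T)\ge J_{S'}(f_{S'})-\big[J_{S'}(f_{S'})-\ell_T(f_{S'})\big]=\ell_T(f_{S'}).$$

If $S$ and $S'$ differ in $j$ positions, then $|J_S(f)-J_{S'}(f)|\le j$ for every $f$. Each minimum in $\Delta$ therefore changes by at most $j$, and

$$\ell_T(f_{S'})\le\Delta(S,T)+2j.$$

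Taking expectations gives $b\,\mathbb E\,\mathrm{err}_{\mathcal D_e}(f_{S'})\le b\Gamma+2kr/n$, which is the first claim.

If $h_{\mathcal D'}(x)\ne y$, some other label is at least as probable as $y$, so $\Pr(f_{S'}(x)\ne y)\ge1/2$. Averaging over $\mathcal D_e$ gives the second claim. Corollary 1 is the case $b=e$. ∎

## B Proof of Theorem 2

We use an elementary fact. Suppose $j$ items of a finite set are marked, and $X$ counts the marked items in a uniformly random subset that contains a fraction $p$ of the set. Then for $s\ge1$,

$$\mathbb E\,s^X\le(1+(s-1)p)^j.\tag{1}$$

To see this, expand $s^X=\prod_i(1+(s-1)I_i)$, where $I_i$ indicates that marked item $i$ is chosen. Any $t$ given items are all chosen with probability at most $p^t$.

With the randomness of $\mathcal D$ and $\mathcal D_e$ included, $(R,K,T)$ consists of $k+b$ independent examples from $P$. Let $Z$ be the multiset union of $R$ and $T$, of size $w=u+b$. Let $g$ minimize $\ell_K-\ell_Z$, chosen by a fixed rule that sees only $K$ and the multiset $Z$. Since $g$ attains the second minimum in $\Delta$,

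$$\Delta(S,T)\le J_S(g)-\big[J_S(g)-\ell_T(g)\big]=\ell_T(g).\tag{2}$$

By realizability, some classifier has $\ell_K-\ell_Z=0$ almost surely. Hence $\ell_K(g)\le\ell_Z(g)$.

**Bounding the errors on $Z$:** Condition on the multiset of all $k+b$ examples. Then $Z$ is a uniformly random subset containing a fraction $p=(u+b)/(10u+b)\le1/5$ of them. Fix an error pattern with $j$ errors, and let $X$ count those in $Z$. By (1),

$$\mathbb E\,3^X2^{-(j-X)}=2^{-j}\,\mathbb E\,6^X\le2^{-j}(1+5p)^j\le1.$$

There are at most $\exp(\Lambda)$ patterns, and $g$ has one of them. Summing over the patterns gives

$$\mathbb E\,(3/2)^{\ell_Z(g)}\le\mathbb E\,3^{\ell_Z(g)}2^{-\ell_K(g)}\le\exp(\Lambda).\tag{3}$$

**Bounding the errors on $T$:** Now condition on $K$ and the multiset $Z$. This fixes $g$, and $T$ is a uniformly random $b$-subset of $Z$. Put $\theta=2b/w\le1$. Since $\exp(1/2)-1\le2\ln(3/2)$, (1) gives

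$$\mathbb E\big[\exp(\ell_T(g)/2)\mid K,Z\big]\le(3/2)^{\theta\ell_Z(g)}.$$

By (2), (3), and the concavity of $x\mapsto x^\theta$,

$$\mathbb E\exp(\Delta(S,T)/2)\le\exp(\theta\Lambda)\le\exp(20b\Lambda/k).$$

**Bounding the baseline:** We have $b\Gamma=\mathbb E[\Delta(S,T)\mid\mathcal D,\mathcal D_e]$, so Jensen's inequality gives

$$\mathbb E\exp(b\Gamma/2)\le\exp(20b\Lambda/k).$$

A second use of Jensen's inequality gives $\mathbb E\,\Gamma\le40\Lambda/k$. By Markov's inequality, $\Gamma\le40\Lambda/k+2\ln(1/\delta)/b$ with probability at least $1-\delta$. Theorem 1 completes the proof. ∎

## C Proofs of Theorem 3 and Proposition 1

**Deriving the upper bound:** By Theorems 1 and 2, bagging with flipped labels has risk at most

$$\frac{8\Lambda}{u}+40\eta+\frac{40u\eta}{e}.\tag{4}$$

Put $\tilde d=\lambda d$ and $a=\tilde d/n+\eta+\sqrt{\tilde d\eta/e}$, so that $a\ge\rho$. We may assume $a\le1/20$, since the risk never exceeds $1$.

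Choose $u=\lceil\tilde d/(20a)\rceil$. Then $d\le u\le\tilde d/(10a)\le n/10$, and

$$\Lambda\le d\ln(3.3\lambda/a)\le d\big(\lambda+\ln(1.1\lambda)\big)\le2\tilde d.$$

The three terms of (4) are at most $320a$, $40a$, and $4a$. For finite $\mathcal F$, make the same choice with $\tilde d=\ln|\mathcal F|\ge1$ and use $\Lambda\le\tilde d$.

For completeness, we derive the bound $O(d\eta)$ in our threat model. We may assume $\eta\le1/4$. The one-inclusion predictor trained on $k$ realizable examples has expected error at most $2d/(k+1)$ (Haussler et al., 1994). Bag it with $k=\lfloor1/(4\eta)\rfloor$ and no flips. By Lemma 1, the clean and poisoned subsamples coincide with probability at least $3/4$. The poisoned vote can therefore err only on examples that at least a quarter of the clean base classifiers misclassify. By Markov's inequality, the risk is at most $8d/(k+1)\le32d\eta$.

**Deriving the lower bound:** Let $m=d-1$ and let $x_0,\dots,x_m$ be shattered. Give mass $p\le1/m$ to each of the *light* points $x_1,\dots,x_m$, and the remaining mass to $x_0$. Label the points by independent fair coins. It suffices to bound the risk averaged over these labels.

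First take $p=\min\{1/m,1/(2n)\}$ and make no attack. Each light point is absent from $\mathcal D$ with probability at least $1/2$, and is then misclassified with probability $1/2$. Thus

$$\varepsilon^*\ge mp/4\ge c\min\{1,d/n\}.\tag{5}$$

Next let $t$ be a positive integer with $tp\le\eta/2$. Using only the testing inputs, the attacker picks a set $I$ of at most $t$ light points. It deletes all training examples at these points, provided there are at most $r$ of them. Given the testing inputs, this succeeds with probability at least $1/2$ by Markov's inequality. Success depends only on the inputs, and after a success the labels on $I$ are independent of $\mathcal D'$. Therefore

$$\varepsilon^*\ge\frac1{4e}\,\mathbb E\,\#\{\text{testing examples with input in }I\}.\tag{6}$$

Taking $t=m$, $p=\eta/(2m)$, and $I$ equal to all light points gives

$$\varepsilon^*\ge\eta/8.\tag{7}$$

Finally, put $s=\sqrt{m\eta e}$, $t=\lceil s\rceil$, and $p=\min\{1/m,\eta/(2t)\}$. Let $X$ be the number of distinct light points among the testing inputs, and let $I$ consist of $\min\{X,t\}$ of them. We have

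$$\mu=\mathbb EX=m\big(1-(1-p)^e\big)\ge\tfrac12\min\{m,\,mep\}.$$

The events that different light points occur are pairwise negatively correlated, so $\mathbb EX^2\le\mu+\mu^2$. If $\mu\ge1$, the Paley–Zygmund inequality gives $\Pr(X\ge\mu/2)\ge1/8$. If $\mu<1$, then $\Pr(X\ge1)\ge\mu^2/\mathbb EX^2\ge\mu/2$. In both cases $\mathbb E|I|\ge\min\{\mu,t\}/16$.

Now $mep=\min\{e,s^2/(2t)\}$ and $s^2/(2t)\ge\min\{s,s^2\}/4$. So (6) gives

$$\varepsilon^*\ge c\min\{m/e,\ 1,\ \sqrt{m\eta/e},\ m\eta\}.$$

If $m/e\le\sqrt{m\eta/e}$, then $\sqrt{m\eta/e}\le\eta$ and (7) applies instead. In every case,

$$\varepsilon^*\ge c\min\{1,\ d\eta,\ \sqrt{d\eta/e}\}.\tag{8}$$

Averaging (5), (7), and (8) gives $\varepsilon^*\ge c\rho$. ∎

**Proof of Proposition 1:** Here $\rho\le3\eta$. Let $M=\lceil1/(\eta\sqrt j)\rceil$, and let the inputs be uniform on a grid with $d$ rows and $M$ columns. Let $\mathcal F$ consist of the labelings with exactly one positive cell in each row. Its VC dimension is $d$. Draw the true labeling uniformly from $\mathcal F$.

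Let $\pi$ be the probability that the defense, trained on clean data, predicts $1$ at the positive cell of a random row. If $\pi\le1/2$, its error without any attack is at least $1/(2M)\ge c\eta\sqrt j$.

Suppose $\pi>1/2$. The attacker picks $t=\lfloor\eta dM/20\rfloor\ge1$ random rows. In each, it moves the positive label to a cell with the most testing inputs, breaking ties uniformly. It then relabels $\mathcal D$ accordingly. By symmetry, the new labeling is uniform in $\mathcal F$ and independent of the training inputs and the chosen rows. So the defense predicts $1$ at the new cell of a random chosen row with probability $\pi$.

The expected number of relabeled examples is at most $2tn/(dM)\le r/10$. The attack is therefore over budget, and abandoned, with probability at most $1/10$.

As $\eta\to0$, with probability tending to $1$ the new cell differs from the old one and its row contains at least $M$ testing inputs. When $M$ balls are thrown into $M$ bins, the largest load is at least $\ln M/\ln\ln M\ge j/2$ with probability tending to $1$ (Mitzenmacher and Upfal, 2005, Chapter 5). So a random chosen row contributes at least $j/2$ errors with probability at least $1/3$. The risk is at least $tj/(6e)\ge c\eta\sqrt j$. ∎

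## D Proof of Theorem 4

**Deriving the upper bound:** Define $Z$, $w$, and $g$ as in Appendix B. Inequality (2) does not use realizability, so exchangeability gives $\mathbb E\,\Gamma\le\mathbb E\,\mathrm{err}_Z(g)$.

Put $\theta=w/(9u)\le2/9$. The classifier $g$ minimizes $\mathrm{err}_K-\theta\,\mathrm{err}_Z$. Hence, for every $f\in\mathcal F$,

$$(1-\theta)\,\mathrm{err}_Z(g)\le\big[\mathrm{err}_Z(g)-\mathrm{err}_K(g)\big]+\mathrm{err}_K(f)-\theta\,\mathrm{err}_Z(f).$$

For an independent sample $Y$ from $P$, we have $\mathbb E\sup_{f\in\mathcal F}|\mathrm{err}_Y(f)-\mathrm{err}_P(f)|\le C\sqrt{d/|Y|}$ (Boucheron et al., 2005, Section 3). Applying this to $Z$ and $K$ gives $\mathbb E\,\Gamma\le\nu(P)+C\sqrt{d/u}$. By Theorem 1, the risk is at most

$$\nu(P)+C\sqrt{d/u}+20\eta+20u\eta/e.$$

Put $a=\sqrt{d/n}+\beta$. We may assume $a\le1/5$. The choice $u=\lfloor d/(10a^2)\rfloor$ satisfies $1\le u\le n/10$, $\sqrt{d/u}\le\sqrt{20}\,a$, and $u\eta/e\le a/10$. This proves (i).

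**Constructing the hard instance:** Let $m=\lfloor\beta/\eta\rfloor$. Then $1\le m\le d/2$ and $\beta/2\le m\eta\le\beta\le1$. Inputs are pairs $(x,\tau)\in\mathbb R^d\times\mathbb R$. For each unit vector $\omega$, let $f_\omega(x,\tau)=1$ if $\langle\omega,x\rangle\ge\tau$, and $0$ otherwise. These are homogeneous halfspaces in $\mathbb R^{d+1}$.

Draw a uniformly random orthonormal frame $v_1,\dots,v_m$. Under $P$ every label is $1$. Each *anchor* $(v_j,m^{-1/2})$ has mass $\eta/2$. The remaining mass, which is at least $1/2$, lies on $(x,0)$ with $x\sim N(0,I_d)$.

Every $f_\omega$ errs on half of the Gaussian part, and $\omega=m^{-1/2}\sum_jv_j$ is correct on all anchors. Hence $\nu(P)=(1-m\eta/2)/2$.

Fix a proper defense, and let $\omega$ denote its output. Let $J$ be an independent uniform index in $\{1,\dots,m\}$. On clean data, put $a=\langle\omega,v_J\rangle$ and $\varphi=\Pr(a<m^{-1/2})$. Bessel's inequality gives $\mathbb Ea^2\le1/m$. By the Cauchy–Schwarz inequality,

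$$\mathbb E\big[|a|\,\mathbb I(a<0)\big]\le\sqrt{\varphi/m}.\tag{9}$$

Without an attack, the average excess error is $\varphi m\eta/2\ge\varphi\beta/4$. We may therefore assume $\varphi\le10^{-6}$.

**Constructing the attack:** Let $x_0,\dots,x_e$ be independent standard Gaussian vectors. Testing example $i$ uses $x_i$ if it falls in the Gaussian part, and the attacker samples the unused vectors itself. Let $Q$ be the projection onto the orthogonal complement of $\{v_j:j\ne J\}$. Write

$$-\frac1{\sqrt{e+1}}\,Q\sum_{i=0}^ex_i=\chi v,\qquad\chi\ge0,\quad\|v\|=1.$$

Let $\mathcal E$ be the event that at most $r$ training examples lie at anchor $J$. By Markov's inequality, $\Pr(\mathcal E)\ge1/2$. On $\mathcal E$, the attacker replaces $v_J$ by $v$ in all these examples. Otherwise it does nothing.

Given the other anchors, both $v$ and $v_J$ are uniform on the unit sphere of the range of $Q$. So the index $J$, the event $\mathcal E$, the resulting frame, and the resulting dataset have the same joint law as without the attack. Redefine $a$ as the inner product of $\omega$ with the $J$th vector of the resulting frame. Then $\varphi$ is unchanged and (9) still holds.

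The variable $\chi^2$ is chi-squared with $d-m+1\ge d/2$ degrees of freedom, and it is independent of $(a,\mathcal E)$. In particular $\mathbb E\chi\le\sqrt d$, and the Paley–Zygmund inequality gives $\Pr(\chi\ge\sqrt d/2)\ge1/12$.

**Bounding the error:** Outside $\mathcal E$, a Gaussian testing example is misclassified with probability $1/2$. On $\mathcal E$, condition on $J$, the original frame, $\mathcal D$, $\chi v$, and the coins of the defense. This fixes $\omega$. The vector $x_i$ is now Gaussian with mean $-\chi v/\sqrt{e+1}$ and covariance $I_d-Q/(e+1)$. It is misclassified with probability

$$\Phi\Big(\frac{\chi a}{\sigma\sqrt{e+1}}\Big),\qquad\sigma^2=1-\frac{\|Q\omega\|^2}{e+1}\in[1/2,1],$$

where $\Phi$ is the standard normal distribution function.

Put $\kappa=\sqrt{d/(m(e+1))}$, so that $\beta/\sqrt2\le\kappa\le\sqrt2$. The amount by which this probability exceeds $1/2$ is

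- at least $\kappa/8$ if $a\ge m^{-1/2}$ and $\chi\ge\sqrt d/2$;
- at least $0$ if $a\ge0$;
- at least $-\chi|a|/\sqrt{e+1}$ if $a<0$.

By (9), the expected excess on a Gaussian testing example is at least

$$\kappa\Big(\frac{1/2-\varphi}{96}-\sqrt\varphi\Big)\ge0.004\,\kappa.$$

The Gaussian part has mass at least $1/2$, and errors at the anchors only add to the risk. So the excess risk, averaged over frames, is at least $0.002\,\kappa\ge c\beta$. Some frame attains this average, which proves (ii). ∎

## E Proof of Theorem 5

**Constructing the base learning algorithm:** We build a graph whose vertices are the inputs, with a loop at every vertex. A *group* is a clique of $M$ vertices with a color in $\{0,1\}$. The graph has three parts:

- There are $m$ *real* groups of each color.
- For each list $T$ of $e$ real vertices and each color $y$, there is a group $G_{T,y}$ of color $y$. All its vertices are joined to the members of $T$ that have color $1-y$.
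- There are many *dummy* vertices with no other edges.

The names of the vertices are assigned by a uniformly random permutation of the domain.

Let $P$ be uniform on the real vertices, labeled by color. Let $\mathcal A(S,x)$ be the label of the first example of $S$ adjacent to $x$, or $0$ if there is none. On clean data, $\mathcal A$ errs only if $S$ misses the group of $x$. This has probability $(1-1/(2m))^k\le\exp(-k/(2m))$.

**Constructing the attack:** Let $T$ be the list of testing inputs. Independently with probability $1/(m+1)$, the attacker replaces each training example by a uniform vertex of $G_{T,0}\cup G_{T,1}$, labeled by its color. By the Chernoff bound, it exceeds its budget with probability at most $\exp(-n/(3m+3))$. We analyze the attack without the budget and subtract this probability at the end.

Given $T$, the examples of $\mathcal D'$ are independent and uniform over $m+1$ groups of each color.

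**Bounding the error:** Fix a testing example $(x,y)$. Reveal to the defense all adjacencies among $x$, the inputs in $\mathcal D'$, and any further inputs it names. These determine the answers to all its queries.

There are two bad events. The first is that two of the $n+e$ inputs in $\mathcal D'$ and $T$ coincide. Its probability is at most $(n+e)^2/M$, which is at most $\gamma/2$ for large $M$. The second is that a further input named by the defense is not a dummy. Each of its at most $q$ new names refers to a uniformly random vertex not yet named. With enough dummies, this event also has probability at most $\gamma/2$.

Outside these events, the defense's view agrees with the following ideal view:

- The names are uniformly random and distinct, and all further inputs are dummies.
- Each training example has an independent uniform color and an independent uniform group among the $m+1$ of that color.
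- Two training examples are adjacent exactly when they share a group.
- The input $x$ is adjacent to the examples of exactly one group of each color, namely its own group and $G_{T,1-y}$.

Groups of the same color are exchangeable, and the view shows only the partition they induce. So the law of the ideal view does not depend on $y$. Since $y$ is a fair coin, the defense errs with probability at least $1/2-\gamma$.

Average over the testing examples, subtract the probability of exceeding the budget, and fix a permutation that attains the average. ∎

## F Proof of Theorem 6

The variables $\Delta(S_o,T_o)/b$ are independent, lie in $[0,1]$, and have mean $\Gamma$. By Hoeffding's inequality, $\Gamma\le\overline\Gamma$ with probability at least $1-\alpha$. On this event, Theorem 1 gives the claim for all $r$ and all $\mathcal D'\in B(\mathcal D,r)$. ∎
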